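# A SHORT PROOF OF THE CONVERGENCE BOUND FOR MARKOV CHAIN SGD WITH INTERMITTENT NODE AVAILABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem bounds the gradient norms of Markov chain SGD when the visited nodes are only intermittently available. It allows non-convex objectives, time-varying availability rates and weights, any initial state and any horizon. Its proof takes more than twenty pages. We give a self-contained proof of about one page, with a weaker step size condition and smaller error constants. The proof follows the classical analysis of SGD and handles the dependence between samples with one telescoping sum. A short additional argument removes one of the three availability parameters from the bound.

## 1 INTRODUCTION

Let $\pi$ be a probability distribution on a finite set $\mathcal S$ of nodes, where node $s$ holds a differentiable function $f_s$. The problem is

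$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\sum_{s\in\mathcal S}\pi(s)f_s(\mathbf x).\tag{1}$$

In Markov chain SGD (Markovian SGD), the model travels along a Markov chain $\{s_t\}$ with stationary distribution $\pi$ and takes a local gradient step at each visit (Johansson et al., 2010; Even, 2023).

**Intermittent node availability.** Anonymous (2026) introduced Algorithm 1, in which a visited node may be unable to compute. A Bernoulli variable $\delta_t^s$ with mean $p_t^s$ records whether node $s$ can compute at time $t$, and a correction weight $w_t^s$ rescales its step.

> **Algorithm 1** (Anonymous, 2026). Given $\mathbf x_0$ and $\gamma>0$, for $t=0,\dots,T-1$, observe $s_t$ and set
> $$\mathbf x_{t+1}=\mathbf x_t-\gamma\,\delta_t^{s_t}w_t^{s_t}\nabla f_{s_t}(\mathbf x_t).$$

The main theorem of that paper (its Theorem 1, called the *original theorem* below) is a convergence bound that is linear in the mixing time, has no logarithmic factors and needs no burn-in. The difficulty is that $\mathbf x_t$ and $s_t$ are dependent, while the weights may change arbitrarily between iterations.

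**Contributions.**

- We prove the original theorem at full strength, with explicit constants (Theorem 1). The whole proof is in Appendices A.1–A.3. Beyond the descent inequality for smooth functions, it uses only elementary inequalities.
- We show that the factor $A_1$ in the original theorem can be deleted from both the hypothesis and the conclusion (Theorem 2). The proof of Theorem 1 does not depend on this refinement.

## 2 RELATED WORKS

### 2.1 Intermittent Node Availability

Wang & Ji (2024) studied the bias that unequal participation causes in federated averaging. The model, the assumptions and the form of the bound considered here are due to Anonymous (2026), whose proof adapts the period-wise analysis of Koloskova et al. (2024). That paper also gives a separate lower bound showing that the bias term is necessary. We do not revisit the lower bound.

### 2.2 Markovian SGD

Two other techniques are standard. The first compares $\mathbf x_t$ with one earlier iterate, at a lag long enough for the chain to mix (Duchi et al., 2012; Even, 2023; Sarkar et al., 2026). The second corrects the noise by its expected future sum. This is done through the Poisson equation (Benveniste et al., 1990; Karimi et al., 2019; Kar et al., 2026; Biyikoglu & Srikant, 2026) or through a perturbed Lyapunov function (Kushner & Yin, 2003).

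Our proof draws on both. Like Even (2023) and Sarkar et al. (2026), we estimate how the scalar $\langle\nabla f,\nabla f_s\rangle$ changes along the trajectory. We telescope it over all lags, a device from the Lindeberg method for mixing sequences (Rio, 1997). Exchanging the order of summation then gives, implicitly, a finite-horizon version of the correction used in the second technique. The surrounding descent argument is that of Ghadimi & Lan (2013). None of these devices is new. Our contribution is to combine them, with a two-way estimate of the initial term, into a short proof of the full theorem.

## 3 CONVERGENCE ANALYSIS

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm on $\mathbb R^{\mathcal S}$. Unless a range is given, $t$ and $k$ run over $\{0,\dots,T-1\}$ and $s$ runs over $\mathcal S$. The point $\mathbf x_0$ and the positive numbers $p_t^s,w_t^s$ are deterministic.

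### 3.1 Assumptions

The assumptions are those of the original theorem.

**Assumption 1.** *The chain $\{s_t\}$ is time-homogeneous, irreducible and aperiodic, with transition matrix $M$ and stationary distribution $\pi$. The law of $s_0$ is arbitrary.*

**Definition 1** (Mixing time; Levin & Peres, 2017). *$\tau_{\rm mix}$ is the least $j\ge1$ such that $\frac12\|M^j(s,\cdot)-\pi\|_1\le\frac14$ for all $s$.*

**Assumption 2.** *Each $\nabla f_s$ is $L$-Lipschitz, and $f\ge f_*$. We set $F_0:=f(\mathbf x_0)-f_*$.*

**Assumption 3.** *For some $\varsigma>0$, $\|\nabla f_s(\mathbf x)-\nabla f(\mathbf x)\|\le\varsigma$ for all $s$ and $\mathbf x$.*

**Assumption 4.** *The variables $\delta_t^s\sim\mathrm{Bernoulli}(p_t^s)$ are independent of one another and of the chain.*

### 3.2 Main Results

Put $a_t^s:=p_t^sw_t^s$, $P_t:=\sum_s\pi(s)a_t^s$ and $W:=\sum_tP_t$. The parameters of the original theorem are

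$$A_1:=\max_{t,s}\frac{a_t^s}{P_t},\qquad A_2:=\max_{t,s}\frac{p_t^s(w_t^s)^2}{P_t},\qquad A_3:=\max_{t,s}a_t^s,\qquad \Phi:=\varsigma\max_t\sum_s\Big|\frac{\pi(s)a_t^s}{P_t}-\pi(s)\Big|.$$

Note that $A_1\ge1$, since $P_t$ is an average of the $a_t^s$.

**Theorem 1.** *Let Assumptions 1–4 hold and let $T\ge1$. If $\varepsilon:=\gamma L(A_2+8A_1A_3\tau_{\rm mix})\le\frac1{10}$, then*

$$\frac1W\sum_tP_t\,\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{10F_0}{\gamma W}+9\varepsilon\varsigma^2+2\Phi^2.\tag{2}$$

The original theorem assumes that $\gamma LA_1A_2$ and $\gamma LA_1A_3\tau_{\rm mix}$ are at most $2\times10^{-7}$. It bounds the same quantity by

$$\mathcal O\Big(\frac{F_0}{\gamma W}+\gamma LA_1A_2\varsigma^2+\gamma LA_1A_3\tau_{\rm mix}\varsigma^2+\Phi^2\Big).$$

Because $A_1\ge1$, Theorem 1 implies this, even with $2\times10^{-7}$ replaced by $1/90$.

*Proof ideas.* If $s_t$ were drawn afresh from $\pi$, the classical descent argument would suffice. Let $e_t(\mathbf x_t)$ be the error this replacement makes in the descent term, and write

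$$e_t(\mathbf x_t)=e_t(\mathbf x_0)+\sum_{k<t}\big(e_t(\mathbf x_{k+1})-e_t(\mathbf x_k)\big).$$

Step $k$ is determined $t-k$ transitions before $s_t$, so its expected contribution decays geometrically in $t-k$. Summed over $t$, each step is charged $\mathcal O(\tau_{\rm mix})$ times in total. The charge involves only the gradient and the weights at time $k$, so the descent at time $k$ absorbs its gradient part. Gradient norms and weights at different times never have to be compared. Appendix A gives the details. □

**Corollary 1.** *Let Assumptions 1–4 hold with $F_0>0$, and put $K:=A_2+8A_1A_3\tau_{\rm mix}$. For a suitable $\gamma$, the left side of (2) is at most*

$$\frac{100LF_0K}{W}+19\Big(\frac{LF_0K\varsigma^2}{W}\Big)^{1/2}+2\Phi^2.$$

At the cost of one case distinction, the same lemmas eliminate $A_1$.

**Theorem 2.** *Let Assumptions 1–4 hold and let $T\ge1$. If $\eta:=\gamma L(A_2+4A_3\tau_{\rm mix})\le\frac1{16}$, then*

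$$\frac1W\sum_tP_t\,\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{10F_0}{\gamma W}+46\eta\varsigma^2+2\Phi^2.$$

### 3.3 Implications

**Correction weights.** The choice $w_t^s=1/p_t^s$ gives $\Phi=0$, $W=T$ and $K=\max_{t,s}1/p_t^s+8\tau_{\rm mix}$. Corollary 1 then recovers the rate that Anonymous (2026) obtained for the corrected algorithm.

**Role of $A_1$.** This parameter lies between $1$ and $1/\min_s\pi(s)$, and it equals $1$ exactly when $\Phi=0$. Theorem 2 is therefore an improvement only when some bias remains.

### 3.4 Comparisons with Related Works

**Comparison with the original proof.** Table 1 lists the ingredients of the two arguments. The original constants are taken from the end of Appendix A.3 of Anonymous (2026).

Table 1: The two proofs.

| | Anonymous (2026) | This work (Theorem 1) |
|---|---|---|
| Partition of time | periods adapted to $\{P_t\}$ | none |
| Auxiliary iterates | restarted virtual sequence | none |
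| Use of mixing | six-term second-moment expansion | one first-moment telescoping sum |
| Movement of iterates | two recursive multi-step bounds | single steps only |
| Auxiliary constants | five, found by numerical search | none |
| Step size threshold | $2\times10^{-7}$ | $1/90$ |
| Constants of the four terms | $10,\ 100100,\ 3756000,\ 60$ | $10,\ 9,\ 72,\ 2$ |

**Comparison with fixed-lag proofs.** These proofs choose a lag, treat an initial window separately, bound the movement across each window and control a residual mixing error. For $p_t^s=w_t^s=1$, the resulting bound of Even (2023, Theorem 2) has logarithmic factors and requires $T$ to be large. Our proof has no lag or windows and incurs neither loss. Even's leading term does have the advantage of using the $\pi$-average of the heterogeneity, whereas ours and the original theorem's use its maximum.

**Comparison with Poisson-equation proofs.** The closest result of this kind is Karimi et al. (2019, Theorem 2). It assumes a time-independent update field, uniformly bounded noise and slowly varying, non-increasing step sizes. Here the field depends on $t$, the effective step $\gamma P_t$ can oscillate, and the noise contains the possibly unbounded term $(a_t^s-P_t)\nabla f(\mathbf x)$. Lemma 2 covers all three features directly. It requires no Poisson solution, regularity estimates for that solution, or martingale decomposition.

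## 4 CONCLUSION

The convergence bound for Markovian SGD with intermittent node availability follows from the classical descent argument and one telescoping sum. This route also permits larger step sizes and shows that the factor $A_1$ is unnecessary.

# Appendix

## A PROOF OF THEOREM 1

### A.1 Preliminaries

All random variables below take finitely many values, so all expectations exist. Write

$$B:=4A_3\tau_{\rm mix},\qquad \Delta_t:=\|\mathbf x_{t+1}-\mathbf x_t\|,\qquad g_t:=\|\nabla f(\mathbf x_t)\|,\qquad R_t:=g_t+\varsigma,$$

$$G:=\sum_tP_t\,\mathbb Eg_t^2,\qquad Q:=\sum_tP_t\,\mathbb ER_t^2\le2G+2W\varsigma^2.$$

The goal is to bound $G/W$.

By Assumption 3, $\|\nabla f_s(\mathbf x_t)\|\le R_t$ for every $s$. By Assumption 4, the law of $\delta_t^{s_t}$ given $(\mathbf x_t,s_t)$ is $\mathrm{Bernoulli}(p_t^{s_t})$. Hence

$$\sum_t\mathbb E\Delta_t^2\le\gamma^2A_2Q,\qquad \sum_t\mathbb E[R_t\Delta_t]\le\gamma\sum_t\mathbb E[a_t^{s_t}R_t^2]\le\gamma A_1Q.\tag{3}$$

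Let $h_s(\mathbf x):=\langle\nabla f(\mathbf x),\nabla f_s(\mathbf x)\rangle$. The total descent term and its stationary counterpart are

$$H:=\sum_t\mathbb E\big[a_t^{s_t}h_{s_t}(\mathbf x_t)\big],\qquad H_\pi:=\sum_t\sum_s\pi(s)a_t^s\,\mathbb Eh_s(\mathbf x_t).$$

### A.2 Supporting Lemmas

The first lemma is standard (Levin & Peres, 2017, Chapter 4).

**Lemma 1.** *Let $\rho_j:=2\cdot2^{-\lfloor j/\tau_{\rm mix}\rfloor}$, so that $\sum_{j\ge0}\rho_j=4\tau_{\rm mix}$. Then $\|\mu M^j-\pi\|_1\le\rho_j$ for every distribution $\mu$ and every $j\ge0$.*

*Proof.* Let $v$ be a row vector whose entries sum to zero. Then $vM$ also sums to zero, and $\|vM\|_1\le\|v\|_1$. Moreover, $vM^{\tau_{\rm mix}}=\sum_sv(s)(M^{\tau_{\rm mix}}(s,\cdot)-\pi)$ has $\ell_1$ norm at most $\frac12\|v\|_1$. Iterate, starting from $v=\mu-\pi$. □

**Lemma 2.** *With $b:=\min\{B,2A_1W\}$,*

$$H_\pi-H\le b\,g_0R_0+B\sum_k\mathbb E\big[2LR_k\Delta_k+L^2\Delta_k^2\big].$$

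*Proof.* Define $e_t(\mathbf x):=\sum_s\big(\pi(s)-\mathbb 1_{\{s_t=s\}}\big)a_t^sh_s(\mathbf x)$. Then

$$H_\pi-H=\sum_t\mathbb Ee_t(\mathbf x_t)=\sum_t\mathbb Ee_t(\mathbf x_0)+\sum_k\sum_{t>k}\mathbb E\big[e_t(\mathbf x_{k+1})-e_t(\mathbf x_k)\big].\tag{4}$$

For the first sum on the right, $|h_s(\mathbf x_0)|\le g_0R_0$ and Lemma 1 give $\mathbb Ee_t(\mathbf x_0)\le g_0R_0\,\rho_t\max_sa_t^s$. The sum $\sum_t\rho_t\max_sa_t^s$ is at most $B$, because $a_t^s\le A_3$. It is also at most $2A_1W$, because $\rho_t\le2$ and $a_t^s\le A_1P_t$.

For the second sum, both factors of the inner product $h_s$ have norm at most $R_k$ at $\mathbf x_k$, and each changes by at most $L\Delta_k$ in step $k$. So, for every $s$,

$$|h_s(\mathbf x_{k+1})-h_s(\mathbf x_k)|\le D_k:=2LR_k\Delta_k+L^2\Delta_k^2.$$

Let $\mathcal F_k$ be generated by the states and availability variables at times $0,\dots,k$. Both $\mathbf x_k$ and $\mathbf x_{k+1}$ are $\mathcal F_k$-measurable. For $t>k$, Assumptions 1 and 4 show that the law of $s_t$ given $\mathcal F_k$ is $M^{t-k}(s_k,\cdot)$. By Lemma 1,

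$$\mathbb E\big[e_t(\mathbf x_{k+1})-e_t(\mathbf x_k)\mid\mathcal F_k\big]=\sum_s\big(\pi(s)-M^{t-k}(s_k,s)\big)a_t^s\big(h_s(\mathbf x_{k+1})-h_s(\mathbf x_k)\big)\le\rho_{t-k}A_3D_k.$$

The sum of the right side over $t>k$ is at most $BD_k$. Take expectations and substitute into (4). □

### A.3 Proof of Theorem 1

Here $\varepsilon=\gamma L(A_2+2A_1B)\le\frac1{10}$. In particular, $\gamma LB\le\frac12$.

**Step 1: Bounding $H$ and $H_\pi$.** Since $f$ is $L$-smooth, the descent inequality gives

$$\mathbb Ef(\mathbf x_{t+1})\le\mathbb Ef(\mathbf x_t)-\gamma\,\mathbb E\big[a_t^{s_t}h_{s_t}(\mathbf x_t)\big]+\tfrac L2\,\mathbb E\Delta_t^2.\tag{5}$$

Summing over $t$ and using (3),

$$H\le F_0/\gamma+\tfrac12\gamma LA_2Q.\tag{6}$$

Next, the vector

$$\sum_s\frac{\pi(s)a_t^s}{P_t}\nabla f_s(\mathbf x_t)-\nabla f(\mathbf x_t)=\sum_s\Big(\frac{\pi(s)a_t^s}{P_t}-\pi(s)\Big)\big(\nabla f_s(\mathbf x_t)-\nabla f(\mathbf x_t)\big)$$

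has norm at most $\Phi$. Its inner product with $\nabla f(\mathbf x_t)$ therefore gives $\sum_s\pi(s)a_t^sh_s(\mathbf x_t)\ge P_t(g_t^2-\Phi g_t)\ge\frac12P_t(g_t^2-\Phi^2)$. Thus

$$H_\pi\ge\tfrac12(G-W\Phi^2).\tag{7}$$

**Step 2: Bounding the initial term.** The descent inequality at the point $\mathbf x_0-\nabla f(\mathbf x_0)/L$, together with $f\ge f_*$, gives $g_0^2\le2LF_0$. By $b\le B\le1/(2\gamma L)$ and Young's inequality,

$$b\,g_0R_0=b\,g_0^2+b\,g_0\varsigma\le\frac{g_0^2}{\gamma L}+\tfrac12\gamma Lb^2\varsigma^2\le\frac{2F_0}{\gamma}+\tfrac12\gamma Lb^2\varsigma^2.\tag{8}$$

Using each of the two bounds on $b$ once, $b^2\le2A_1BW$. The last term of (8) is therefore at most $\frac12\varepsilon W\varsigma^2$, however small $T$ is.

**Step 3: Combining the bounds.** Insert (3), (6), (7) and (8) into Lemma 2:

$$\tfrac12(G-W\Phi^2)\le\frac{3F_0}{\gamma}+\tfrac12\varepsilon W\varsigma^2+\Big(\tfrac12\gamma LA_2+2\gamma LA_1B+\gamma^2L^2BA_2\Big)Q.$$

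The coefficient of $Q$ is at most $\varepsilon$, since $\gamma LB\le\frac12$. Also $\varepsilon Q\le\frac15G+2\varepsilon W\varsigma^2$. Hence

$$\tfrac3{10}G\le\frac{3F_0}{\gamma}+\tfrac52\varepsilon W\varsigma^2+\tfrac12W\Phi^2.$$

Dividing by $\frac3{10}W$ proves (2). □

### A.4 Proof of Corollary 1

Let $\gamma_1:=1/(10LK)$ and $\gamma_2:=(F_0/(LK\varsigma^2W))^{1/2}$, and take $\gamma=\min\{\gamma_1,\gamma_2\}$. Theorem 1 applies. In (2), use $1/\gamma\le1/\gamma_1+1/\gamma_2$ and $\varepsilon\le\gamma_2LK$. □

## B PROOF OF THEOREM 2

Now $\eta=\gamma L(A_2+B)\le\frac1{16}$. Lemma 2 and (3)–(8) remain valid, since they require at most $\gamma LB\le\frac12$. Assumption 3 and Lemma 1 give, respectively,

$$h_s(\mathbf x_t)\ge g_t^2-\varsigma g_t\ge\tfrac12(g_t^2-\varsigma^2),\qquad \sum_t\mathbb Ea_t^{s_t}\le W+B.\tag{9}$$

**Case 1: $W\ge B$.** By (9), $R_t^2\le2g_t^2+2\varsigma^2\le4h_{s_t}(\mathbf x_t)+4\varsigma^2$. The intermediate bound in (3) then yields $\sum_t\mathbb E[R_t\Delta_t]\le4\gamma H+8\gamma W\varsigma^2$. By Lemma 2 and (8), with $b^2\le BW$,

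$$H_\pi\le(1+8\gamma LB)H+\frac{2F_0}{\gamma}+17\gamma LBW\varsigma^2+\gamma^2L^2BA_2Q.$$

Apply (6), (7) and $\gamma LB\le\frac1{16}$:

$$\tfrac12(G-W\Phi^2)\le\frac{7F_0}{2\gamma}+17\gamma LBW\varsigma^2+\gamma LA_2Q\le\frac{7F_0}{2\gamma}+17\eta W\varsigma^2+\frac G8.$$

Moving $G/8$ to the left and dividing by $\frac38W$ gives the claim.

**Case 2: $W<B$.** By (9), $h_s\ge-\varsigma^2/2$ along the trajectory and $\sum_t\mathbb Ea_t^{s_t}\le2B$. Summing (5) over the first $t$ iterations and using (3),

$$\mathbb Ef(\mathbf x_t)-f_*\le F_0+\gamma B\varsigma^2+\tfrac12\gamma^2LA_2Q.$$

As in Step 2, $g_t^2\le2L(f(\mathbf x_t)-f_*)$. Multiply by $P_t$, sum over $t$, and use $\gamma LW\le\gamma LB\le\frac1{16}$:

$$G\le\frac{F_0}{8\gamma}+2\gamma LBW\varsigma^2+\frac{\gamma LA_2}{16}Q\le\frac{F_0}{8\gamma}+2\eta W\varsigma^2+\frac G{128}.$$

Hence $G/W\le F_0/(\gamma W)+3\eta\varsigma^2$, which implies the claim. □
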